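# On-line and lexicographic location of service centers with bounded integer distance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $n$ service centers on a line, subject to constraints $x_i\le x_j+a_{ij}$, with integer data of polynomially bounded magnitude. In the on-line problem the constraints are requested one at a time. A request that would make the system infeasible is relaxed by exactly the amount needed, and is then imposed. We answer $m$ requests exactly, in deterministic time $(n+m)^{1+o(1)}$. The same method finds, in almost-linear time, the exact placement that lexicographically minimizes the weighted distances between customers and their centers. Earlier methods take at least quadratic time. Both results extend to tree networks with upper bounds on distances. They use the dynamic min-ratio cycle structure of Chen et al. and are not strongly polynomial. For real data with $a_{ij}\ge0$, we solve the ordinary minmax problem deterministically in $O((m+n\log n)\sqrt{n\log n})$ time.

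## Introduction

Let $x_1,\dots,x_n$ be the positions of $n$ service centers on the real line. A directed graph $G=(V,E)$, with $m$ arcs and with arc lengths $a_{ij}$ of either sign, defines the feasible set

$$S=\{x \mid x_i\le x_j+a_{ij}\ \text{ for all } (i,j)\in E\}. \tag{1}$$

Precedence constraints are the case $a_{ij}=0$. There are $k$ customers. Customer $e$ lives at $v_e$, has a weight $w_e>0$, and is served by a prescribed center $i(e)$. Every center serves at least one customer. The cost to customer $e$ is

$$w_e\,|x_{i(e)}-v_e|. \tag{2}$$

Kaufman and Tamir [9] minimize the largest cost. They express the optimum as a maximum over pairs of customers, and give a subquadratic algorithm for precedence constraints. For the general set (1) they evaluate all shortest path distances $d_{ij}$, in $O(nm+n^2\log n)$ time, and leave open whether this can be improved. The largest cost can now be minimized in near-linear expected time by the sampling method of Kyng et al. [11], once a point of $S$ is known. Its minimum, however, may determine the positions of just two centers. We consider two ways of deciding where all the others go.

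In the *on-line problem*, the centers lie in $[-U,U]$ and $x_0=0$ denotes the origin. A request $(i,j,a)$, with $i\neq j$, asks for the constraint $x_i\le x_j+a$. Before seeing the next request we must report

$$a'=\max\Big\{a,\ \min_{x\in S}\,(x_i-x_j)\Big\}, \tag{3}$$

where $S$ is the current feasible set. The constraint $x_i\le x_j+a'$ is then added to $S$. For example, the requests $(i,0,v)$ and $(0,i,-v)$ fix center $i$ at its feasible position nearest to $v$, and the answers reveal that position. Customers can thus be served optimally in order of arrival. More generally, any list of positions and differences can be optimized in order of priority.

The standard methods use a shortest path computation for each request [16], or maintain all the distances [6]. Chen et al. [3] detect the first infeasible request in almost-linear time, and stop there. Note that (3) involves an exact distance in a growing graph. Reporting such distances *without* imposing them takes $m^{2-o(1)}$ time under the $k$-cycle hypothesis [15].

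In the *lexicographic problem* we minimize the largest cost (2), then the second largest, and so on. For precedence constraints this is the strict isotonic regression of Stout [18], which is solved in expected time $O(nm)$ in [10]. For (1), fixing one critical path at a time as in [11] takes expected time $O(nm+n^2\log n)$ when $k=n$.

We solve both problems exactly and deterministically in almost-linear time, provided that the data are integers of polynomially bounded magnitude (Theorems 3 and 6). We then extend both results to the tree network model of Francis, Lowe and Ratliff [8] (Theorem 7). Finally, we return to the question of [9] for real data, and give a deterministic answer when $a_{ij}\ge 0$ (Theorem 9).

The main algorithms tighten each constraint in many small steps. A circulation, kept close to the minimum of a convex potential, tells us how large a step is safe. Tightening a constraint and repairing the circulation both decrease this potential, so the total number of steps is nearly linear. The minimization of such potentials by min-ratio cycles comes from [4], and was adapted to growing graphs in [2, 3]; see also [5]. The idea of recognizing a special arc by its large flow appears in the strong components algorithm of [3].

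## The algorithms

We count arithmetic operations, comparisons and roundings. Cycles are directed and simple, and parallel arcs are allowed. The constraint $x_i\le x_j+c$ is represented by an arc $(i,j)$ of length $c$. A system is feasible if and only if its graph has no negative cycle. A circulation may be negative on some arcs unless we say otherwise.

We use the following result of Chen, Kyng, Liu, Meierhans and Probst Gutenberg [3, Section 3].

**The min-ratio cycle structure.** *For graphs with at most $M$ nodes and arcs, there are a number $\kappa=M^{-o(1)}\le 1$ and a deterministic data structure with the following properties. Fix $\delta=\kappa/100$ and $\Gamma=\kappa\delta$. Each arc $\alpha$ carries numbers $s_\alpha>0$ and $g_\alpha$, where $s_\alpha$, $1/s_\alpha$ and $|g_\alpha|$ are at most $M^{O(1)}$. The structure implicitly stores a circulation, initially zero. One may insert an arc, read its flow, reset its two numbers, or call for an augmentation. Such a call has one of two outcomes.*

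*(i) It certifies that every circulation $\Delta$ satisfies*

$$\sum_\alpha g_\alpha\Delta_\alpha\ \ge\ -\tfrac12\sum_\alpha s_\alpha|\Delta_\alpha|. \tag{4}$$

*(ii) It adds a circulation $\Delta$ with*

$$\sum_\alpha g_\alpha\Delta_\alpha=-\Gamma,\qquad \sum_\alpha s_\alpha|\Delta_\alpha|\le\Gamma/\kappa=\delta. \tag{5}$$

*It then reports a set of arcs to be reset. The set includes every arc whose flow has moved by more than $\delta/s_\alpha$ since its last reset.*

*The amortized number of reports is $M^{o(1)}$ per augmentation. Any $t$ operations take $(M+t)M^{o(1)}$ time.*

From this structure we obtain estimates of the room left in each constraint.

**Lemma 1.** *Let $H$ be a directed graph that initially consists of arcs $(0,i)$ and $(i,0)$ for every node $i\ne0$. An update either inserts an arc or lowers the lengths of some arcs. Suppose that $H$ always has at most $M$ nodes and arcs, that its lengths are at most $M^{O(1)}$ in absolute value, and that every cycle always has length at least $\varepsilon=M^{-O(1)}$.*

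*Then we can explicitly maintain numbers $s_\alpha>0$ such that, initially and after each update:*

*(a) every cycle $C$ has length at least $\frac12\sum_{\alpha\in C}s_\alpha$;*

*(b) every arc $\alpha$ lies on a cycle of length at most $2M^3s_\alpha$.*

*Call an update* long *if it lowers some arc $\alpha$ by at least $s_\alpha/4$. Then, even if the updates depend on the numbers $s_\alpha$:*

*(c) there are $O(M\log M)$ long updates.*

*The total time for $t$ insertions and changes of individual lengths is $(M+t)M^{o(1)}$.*

**Proof.** Scale the lengths $c_\alpha$, and $\varepsilon$ with them, so that $|c_\alpha|\le1$ at all times. We keep a strictly positive circulation $f$, with potential

$$\Psi=\sum_\alpha\Big(c_\alpha f_\alpha+\frac1{f_\alpha}-\ln f_\alpha\Big). \tag{6}$$

Its derivative with respect to $f_\alpha$ is $c_\alpha-h(f_\alpha)$, where $h(y)=1/y+1/y^2$.

The circulation is the sum of an explicit part and the part stored in the min-ratio cycle structure. Initially the explicit part is $1$ on every arc. When $(i,j)$ is inserted, we add one explicit unit along it and along the initial arcs $(j,0)$ and $(0,i)$. The former is omitted if $j=0$, and the latter if $i=0$.

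To reset an arc, we record its current flow $\bar f_\alpha$ and choose

$$h(\bar f_\alpha)\le s_\alpha\le(1+\delta)h(\bar f_\alpha),\qquad g_\alpha=c_\alpha-s_\alpha .$$

The tolerance permits $s_\alpha$ to be rounded. An arc is reset whenever its length or its explicit flow changes, and whenever it is reported. Initially, and after each update, we call for augmentations until outcome (i) occurs.

Since $s_\alpha\ge1/\bar f_\alpha$, we have $|f_\alpha-\bar f_\alpha|\le\delta\bar f_\alpha$ before every call. By (5), the deviation is at most $2\delta\bar f_\alpha$ on the whole segment from $f$ to $f+\Delta$. The flow therefore stays positive. As $\delta\le1/100$, the value of $h$ on this segment differs from $s_\alpha$ by at most $5\delta s_\alpha$. Hence an augmentation changes $\Psi$ by at most

$$\sum_\alpha g_\alpha\Delta_\alpha+5\delta\sum_\alpha s_\alpha|\Delta_\alpha|\ \le\ -\Gamma+5\delta^2\ \le\ -\Gamma/2 .$$

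Lowering a length also decreases $\Psi$. A long update decreases it by at least

$$s_\alpha f_\alpha/4\ \ge\ f_\alpha/(4\bar f_\alpha)\ \ge\ 1/5 .$$

Each initial arc contributes at most $2$ to $\Psi$. An insertion raises $\Psi$ by at most $4$, because $1/y-\ln y$ is decreasing. Thus the initial value and all increases add up to at most $4M$.

For a lower bound, put $\mu=\varepsilon/M$. Decomposing $f$ into cycles gives $\sum c_\alpha f_\alpha\ge\mu\sum f_\alpha$. Since $\ln y\le\mu y/2+\ln(2/\mu)$, we get

$$4M\ \ge\ \Psi\ \ge\ \sum_\alpha\Big(\frac{\mu f_\alpha}2+\frac1{f_\alpha}\Big)-M\ln\frac2\mu . \tag{7}$$

So $f_\alpha$ and $1/f_\alpha$ stay polynomially bounded, as the data structure requires. Moreover, all decreases of $\Psi$ add up to $O(M\log M)$. This proves (c). It also limits the number of augmentations to $O(M\log M/\Gamma)=M^{1+o(1)}$, which gives the time bound.

Now apply (4) to the indicator vector of a cycle $C$, and to its negative. We obtain

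$$\tfrac12\sum_{\alpha\in C}s_\alpha\ \le\ \sum_{\alpha\in C}c_\alpha\ \le\ \tfrac32\sum_{\alpha\in C}s_\alpha . \tag{8}$$

The first inequality is (a). For (b), decompose $f$ into at most $M$ cycles. One of them contains $\alpha$ and carries at least $f_\alpha/M$. Every arc $\beta$ of that cycle satisfies

$$s_\beta\le(1+\delta)\Big(\frac{1+\delta}{1-\delta}\Big)^2M^2s_\alpha\le\tfrac43M^2s_\alpha .$$

The second inequality in (8) now gives (b). □

We shall tighten several arcs together. A *bundle* is a set of $O(\log M)$ arcs with lengths $c_\alpha+b$, where the $c_\alpha$ are integers and $b$ is a common parameter. Let $\sigma$ denote the smallest $s_\alpha$ in the bundle. Both algorithms use

$$\eta=\frac1{16M^3U^2},\qquad \varepsilon=\frac{\eta}{16MU}, \tag{9}$$

where $U=M^{O(1)}$ is a positive integer that bounds the data.

Consider a request consisting of a new bundle and an integer $a$. Its answer $a'$ is the least $b\ge a$ that creates no negative cycle. We assume that $a'$ is an integer, and that we know a number $R=M^{O(1)}$ with $|a'|\le R-1$. All earlier arcs have integer true lengths. They are stored in the structure of Lemma 1 with their true lengths plus $\varepsilon$.

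**Algorithm 1** (Answering a request).

*Step 1.* Insert the bundle with $b=R$.

*Step 2.* If $b=a+\varepsilon$ or $\sigma<\eta$, go to Step 4.

*Step 3.* Lower $b$ to $\max\{a+\varepsilon,\ b-\sigma/4\}$ and return to Step 2.

*Step 4.* Report $\lfloor b\rfloor$, and lower $b$ to $\lfloor b\rfloor+\varepsilon$.

**Proposition 2.** *Algorithm 1 maintains $b\ge a'+\varepsilon$, and reports $a'$.*

**Proof.** While the inequality holds, every stored length exceeds by at least $\varepsilon$ the true length for $b=a'$. So every stored cycle has length at least $\varepsilon$, and Lemma 1 applies.

The inequality holds after Step 1. If $a'=a$, Step 3 clearly preserves it. Suppose that $a'>a$. Then some cycle has true length zero at $b=a'$ and contains $p\ge1$ arcs of the bundle. Its stored length is at most $p(b-a')+M\varepsilon$, and by Lemma 1(a) it is at least $p\sigma/2$. When Step 3 is executed we have $\sigma\ge\eta$, and therefore

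$$b-\frac\sigma4-a'\ \ge\ \frac\sigma4-M\varepsilon\ \ge\ \frac\eta4-M\varepsilon\ \ge\ \varepsilon .$$

It remains to show that $b<a'+1$ in Step 4. This is clear if $b=a+\varepsilon$. Otherwise $\sigma<\eta$, and Lemma 1(b) gives a cycle through the bundle whose stored length is less than $2M^3\eta<1$. Its true length at $b=a'$ is nonnegative, so its stored length is at least $b-a'$. □

**Theorem 3.** *Let $U=(n+m)^{O(1)}$ be an integer. Any sequence of $m$ requests $(i,j,a)$, with integers $|a|\le2U$, can be answered exactly and on-line in deterministic total time $(n+m)^{1+o(1)}$. Each request may depend on the earlier answers.*

**Proof.** The constraints $|x_i|\le U$ supply the initial arcs. Each request is a bundle of one arc, so we may take $M=O(n+m)$ and $R=2U+1$. The answer is $\max\{a,-d_{ji}\}$, with the distance taken in the current true graph, and it is an integer by induction. Within one request, all executions of Step 3 except possibly the last are long updates. By Lemma 1(c), there are $O(M\log M)$ updates in all. □

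We turn to the lexicographic problem. Here the order in which the constraints become tight is unknown, and the solution need not be integral.

Consider a graph with *fixed* arcs of integer length, and with bundles whose parameters are $b_1,\dots,b_k$. Assume that every arc of a bundle is incident with node $0$, and that every other node is joined to $0$ in both directions. Call a vector $b$ *consistent* if it creates no negative cycle. The *level* of bundle $e$ is $w_eb_e$, where $w_e\in\{1,\dots,U\}$. Vectors are compared by sorting their levels in nonincreasing order and using the lexicographic order.

Assume that a smallest consistent vector $b^*$ exists, and that $|b_e^*|\le R-1$ for a known $R=M^{O(1)}$. A cycle contains at most two arcs of bundles. This is the reason for the formula over pairs in [9]. It also keeps the denominators small at all later levels.

**Lemma 4.** *Every bundle has an arc on a cycle of length zero under $b^*$. Every $b^*_e$ is a fraction with denominator at most $2U$.*

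**Proof.** Fix $e$, and let $\lambda=w_eb_e^*$. We claim that some zero cycle meets bundle $e$ and meets no bundle of level below $\lambda$. Otherwise, lower $b_e^*$ by a small amount, and raise all parameters of level below $\lambda$ by the same amount. No cycle becomes negative, and the new vector is lexicographically smaller. This is a contradiction.

We use induction in order of decreasing level. If the cycle has only one bundle arc, then $b_e^*$ is an integer. Otherwise $b_e^*+b_g^*$ equals an integer $q$, where $g$ has level at least $\lambda$ and may equal $e$. If the two levels are equal, then $b_e^*=qw_g/(w_e+w_g)$. If $g$ has the higher level, then $b^*_e=q-b_g^*$ has the same denominator as $b_g^*$. □

**Algorithm 2** (Lexicographic minimization).

*Step 1.* Load the graph into the structure of Lemma 1. Add $\varepsilon$ to every fixed length, set every $b_e=R$, and declare all bundles unlabelled.

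*Step 2.* If all bundles are labelled, stop. If some unlabelled bundle $e$ has $\sigma_e<\eta$, go to Step 4 with that $e$.

*Step 3.* Choose an unlabelled $e$ that maximizes $w_e(b_e-\sigma_e/4)$. Lower $b_e$ by $\sigma_e/4$ and return to Step 2.

*Step 4.* Find the largest fraction $\beta_e\le b_e$ with denominator at most $2U$. Report $\beta_e$, lower $b_e$ to $\beta_e+\varepsilon$, label $e$, and return to Step 2.

**Proposition 5.** *Algorithm 2 maintains $b_e\ge b_e^*+\varepsilon$ for all $e$, reports $\beta_e=b_e^*$ for all $e$, and takes $M^{1+o(1)}$ time.*

**Proof.** We prove the first two assertions by induction on the steps. As before, the inequalities guarantee the hypothesis of Lemma 1.

In Step 4, Lemma 1(b) gives a cycle through bundle $e$ whose stored length is less than $2M^3\eta=1/(8U^2)$. That length is at least $b_e-b_e^*$. Distinct fractions with denominators at most $2U$ differ by at least $1/(4U^2)$. By Lemma 4, $\beta_e=b_e^*$.

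Next consider Step 3, and put $\lambda=w_e(b_e-\sigma_e/4)$. Define

$$b'_g=\begin{cases}b_g^*,&\text{if $g$ is labelled},\\ b_g-\sigma_g/4-\eta/8,&\text{otherwise}.\end{cases}$$

We claim that $b'$ is consistent. A cycle that meets no unlabelled bundle has the same length as under $b^*$. For any other cycle, let $B$ be its set of arcs in unlabelled bundles. An arc $\alpha\in B$ of bundle $g$ satisfies $s_\alpha\ge\sigma_g\ge\eta$. Passing from the stored lengths to those given by $b'$ therefore takes at most $3s_\alpha/8$ from this arc. It takes $\varepsilon$ from each arc outside $B$. By Lemma 1(a), the remaining length is at least

$$\sum_{\alpha\in B}\frac{s_\alpha}8-M\varepsilon\ \ge\ \frac\eta8-M\varepsilon\ \ge\ 0 .$$

The consistent vectors $b^*$ and $b'$ agree on the labelled bundles. So the largest unlabelled level of $b^*$ is at most that of $b'$, or else $b'$ would be lexicographically smaller. By the choice of $e$, and because the weights are at least $1$,

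$$w_eb_e^*\le\lambda-\eta/8 .$$

The new value $\lambda/w_e$ of $b_e$ thus exceeds $b_e^*$ by at least $\eta/(8U)\ge\varepsilon$.

Every execution of Step 3 is a long update, so there are $O(M\log M)$ of them. Step 4 is executed $k$ times, and $\beta_e$ is found by continued fractions in $O(\log M)$ operations. The choices in Steps 2 and 3 are made with heaps, at polylogarithmic cost for each change of a number $s_\alpha$. □

**Theorem 6.** *Suppose that $S$ in (1) is nonempty, and that all $a_{ij}$, $v_e$ and $w_e$ are integers of magnitude at most $U=(m+k)^{O(1)}$. Then the placement that lexicographically minimizes the costs (2) can be computed exactly, in deterministic time $(m+k)^{1+o(1)}$.*

**Proof.** The set $S$ contains a point with all $|x_i|\le nU$. By compactness an optimal placement $x^*$ exists, and its costs are at most $(n+1)U^2$.

Take the arcs of $G$ as fixed arcs. Give each customer two bundles, each with one arc and weight $w_e$, representing

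$$x_{i(e)}-v_e\le b_e^+,\qquad v_e-x_{i(e)}\le b_e^- . \tag{10}$$

Every consistent vector dominates, coordinate by coordinate, a vector for which some $x\in S$ makes all of (10) tight. The sorted levels of such a vector are the costs of $x$, followed by their negatives. So the vector that is tight for $x^*$ is a smallest consistent vector. Algorithm 2 finds it, and $x^*_{i(e)}=v_e+b_e^+$. □

## Generalizations and concluding comments

Let $T$ be a tree network with $N$ nodes, positive integer edge lengths and metric $d$. Customers live at nodes, and centers may be placed anywhere on the edges. A constraint is now a nonnegative upper bound on the distance between two centers, or between a center and a node. An on-line request proposes such a bound $a$. Its answer, which is then imposed, is the least feasible bound $a'\ge a$. In the lexicographic problem, $m$ bounds between centers are given, and the costs are $w_e\,d(x_{i(e)},v_e)$.

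We use the *separation conditions* of [8]: a system of such bounds is feasible if and only if, for every chain of constraints leading from a node $u$ through centers to a node $v$, the bounds add up to at least $d(u,v)$.

**Theorem 7.** *On a tree network with integer data of polynomially bounded magnitude, $m$ on-line requests can be answered exactly in deterministic time $(N+n+m)^{1+o(1)}$. The lexicographic problem can be solved exactly in deterministic time $(N+m+k)^{1+o(1)}$.*

**Proof.** By [12], there are $K=O(\log N)$ integer functions $\varphi_1,\dots,\varphi_K$ on the nodes such that

$$d(u,v)=\max_r|\varphi_r(u)-\varphi_r(v)| . \tag{11}$$

They are constructed in near-linear time as follows. Split the tree into two subtrees that share one node $q$, each with at most two thirds of the edges. Embed both recursively in the same coordinates, translated so that $q$ is at the origin. Then append a coordinate equal to $d(q,\cdot)$ on one subtree and to $-d(q,\cdot)$ on the other. A single edge needs one coordinate.

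Form a graph with $K$ copies of the set of centers and one common node $0$. A bound $b$ between centers $i$ and $j$ becomes the bundle of arcs $(i,j)$ and $(j,i)$, of length $b$, in all copies. A bound $b$ between center $i$ and node $v$ becomes the bundle that has, in copy $r$, an arc $(i,0)$ of length $b+\varphi_r(v)$ and an arc $(0,i)$ of length $b-\varphi_r(v)$.

Every cycle stays within one copy. By (11), there is no negative cycle exactly when all bounds are nonnegative and the separation conditions hold.

For the on-line problem, the initial arcs come from redundant bounds between each center and one fixed node. The separation conditions show that all answers are integers. Hence Algorithm 1 applies, with the analysis of Theorem 3.

For the lexicographic problem, Algorithm 2 finds the optimal distances $b_e^*$. It remains to recover the positions. Let $d_{ij}$ be the shortest path distance in the graph of bounds between centers. The point $x_i^*$ lies in the ball of radius $b_g^*+d_{i,i(g)}$ around $v_g$, for every customer $g$. Let $e$ be a customer of center $i$. The zero cycle of Lemma 4 gives a customer $g$ with

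$$d(v_e,v_g)=b_e^*+d_{i,i(g)}+b_g^* .$$

The balls of $e$ and $g$ then meet in a single point. So the intersection of all the balls is $\{x_i^*\}$.

Root the tree. The highest point of each ball is an ancestor of $x_i^*$. The deepest of these highest points lies in every ball, and therefore equals $x_i^*$. It comes from a customer $g$ that maximizes $\operatorname{depth}(v_g)-b_g^*-d_{i,i(g)}$. One run of Dijkstra's algorithm, with initial labels $b_g^*-\operatorname{depth}(v_g)$, finds such a customer for every center. A binary search among the ancestors of $v_g$ then locates $x_i^*$. □

Algorithm 2 also applies outside location theory. Vazirani [19] selects fair points in the core of an assignment game. The *leximin* point lexicographically maximizes the payoffs, smallest first. The *leximax* point lexicographically minimizes them, largest first.

**Corollary 8.** *For an assignment game on a bipartite graph with $n$ nodes, $m$ edges and polynomially bounded nonnegative integer weights, both points can be computed exactly in deterministic time $(n+m)^{1+o(1)}$.*

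**Proof.** Find a maximum weight matching by [1]. By [17], the core consists of the nonnegative payoffs that cover the weight of every edge, with equality on matched edges, and that vanish on unmatched nodes. After the payoffs on one side are negated, these are difference constraints. Add redundant upper bounds on the payoffs to supply the initial arcs. Now apply Proposition 5 with unit weights, and with one bundle bounding each payoff (leximax) or its negative (leximin). Players whose payoff is zero throughout the core do not affect either order. □

For real data we can treat only the largest cost. The next result improves the bound of [9] without randomization. It combines parametric search [13], the pairing step of [14], and the idea of pivots from [7].

**Theorem 9.** *Suppose that $G$ is simple, that center $i$ serves only customer $i$, and that the data are real with $a_{ij}\ge0$. Then the least possible maximum cost $z^*$, and a placement attaining it, can be found deterministically in $O((m+n\log n)\sqrt{n\log n})$ time. The same holds for $a_{ij}$ of either sign if a point of $S$ is given.*

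**Proof.** Translating a given point of $S$ to the origin makes all $a_{ij}$ nonnegative. A path $P$ from $i$ to $j$, possibly with no arcs, has *value* $v_i-z/w_i-a(P)$, where $a(P)$ is its length. If all costs are at most $z$, this value is a lower bound on $x_j$. The largest such lower bounds form a point of $S$. So $z$ is attainable exactly when none of them exceeds the corresponding upper bound $v_j+z/w_j$. Dijkstra's algorithm tests this, and supplies a placement, in $D=O(m+n\log n)$ time. It also follows that $z^*$ is the largest of the numbers

$$z_P=\frac{v_i-v_j-a(P)}{1/w_i+1/w_j}.$$

Compare paths by their values at a point $\zeta$ infinitesimally below $z^*$, and break ties by the index of the first node. If two values cross at $z_0$, one test decides their comparison, because $\zeta<z_0$ exactly when $z_0$ is attainable.

Run $h$ rounds of the Bellman–Ford method, so that every node is labelled by a best path of at most $h$ arcs. In each round, pair the candidates at every node and test the median crossing point. This settles at least half of the pairs, and so discards a constant fraction of the candidates at undecided nodes. Repeating completes the round in $O(D\log n)$ time.

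Call $i$ a *pivot* if more than $h$ labels start at $i$. There are fewer than $n/h$ pivots. Let $j$ be a node whose upper bound is violated at $\zeta$, and let $P$ be a simple best path to $j$. Then $z_P=z^*$. If $P$ has at most $h$ arcs, the label of $j$ also yields $z^*$. Otherwise, since prefixes of best paths are best paths, the first $h+1$ nodes of $P$ have labels that start at its first node. That node is then a pivot.

It therefore suffices to examine the labels and the shortest paths from the pivots. The time is $O(hD\log n+nD/h)$, and we take $h=\lceil\sqrt{n/\log n}\,\rceil$. □

Two limitations remain. Theorems 3, 6 and 7 round an approximate value to an exact one, and the range of the potential (6) depends on the magnitude of the data. We do not know whether their time bounds can be attained for arbitrary real data. Also, the lexicographic results concern distances between centers and customers. If distances between centers enter that objective, a cycle may contain many parameters, and Lemma 4 no longer controls the denominators.

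## References

[1] J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford, A deterministic almost-linear time algorithm for minimum-cost flow, in: Proc. 64th IEEE FOCS (2023).

[2] J. van den Brand, Y.P. Liu and A. Sidford, Dynamic maxflow via dynamic interior point methods, in: Proc. 55th ACM STOC (2023).

[3] L. Chen, R. Kyng, Y.P. Liu, S. Meierhans and M. Probst Gutenberg, Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, s-t shortest path, and minimum-cost flow, in: Proc. 56th ACM STOC (2024); arXiv:2311.18295.

[4] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, in: Proc. 63rd IEEE FOCS (2022).

[5] B. Cui, H. Li, X. Miao and H. Wang, Partially dynamic single-source shortest paths in almost-linear time, arXiv:2610.07468 (2026).

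[6] R. Dechter, I. Meiri and J. Pearl, Temporal constraint networks, Artificial Intelligence 49 (1991) 61–95.

[7] R. Duan, J. Mao, X. Mao, X. Shu and L. Yin, Breaking the sorting barrier for directed single-source shortest paths, in: Proc. 57th ACM STOC (2025).

[8] R.L. Francis, T.J. Lowe and H.D. Ratliff, Distance constraints for tree network multifacility location problems, Oper. Res. 26 (1978) 570–596.

[9] Y. Kaufman and A. Tamir, Locating service centers with precedence constraints, Discrete Appl. Math. 47 (1993) 251–261.

[10] R. Kyng, A. Rao and S. Sachdeva, Fast, provable algorithms for isotonic regression in all $\ell_p$-norms, in: Proc. NIPS (2015); arXiv:1507.00710.

[11] R. Kyng, A. Rao, S. Sachdeva and D.A. Spielman, Algorithms for Lipschitz learning on graphs, in: Proc. COLT (2015); arXiv:1505.00290.

[12] N. Linial, E. London and Y. Rabinovich, The geometry of graphs and some of its algorithmic applications, Combinatorica 15 (1995) 215–245.

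[13] N. Megiddo, Applying parallel computation algorithms in the design of serial algorithms, J. ACM 30 (1983) 852–865.

[14] N. Megiddo, Linear-time algorithms for linear programming in $R^3$ and related problems, SIAM J. Comput. 12 (1983) 759–776.

[15] M. Probst Gutenberg, V. Vassilevska Williams and N. Wein, New algorithms and hardness for incremental single-source shortest paths in directed graphs, in: Proc. 52nd ACM STOC (2020).

[16] G. Ramalingam, J. Song, L. Joskowicz and R.E. Miller, Solving systems of difference constraints incrementally, Algorithmica 23 (1999) 261–275.

[17] L.S. Shapley and M. Shubik, The assignment game I: the core, Internat. J. Game Theory 1 (1971) 111–130.

[18] Q.F. Stout, Strict $L_\infty$ isotonic regression, J. Optim. Theory Appl. 152 (2012) 121–135.

[19] V.V. Vazirani, Fair core imputations for the assignment game: new solution concepts and efficient algorithms, arXiv:2402.11437 (2024).
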